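\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\IG}{IG}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\p}{P}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Counting Proof of Strong Asymptotic Optimality\\ in General Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent is strongly asymptotically optimal if the gap between its value and the optimal value vanishes with probability 1. Cohen, Catt, and Hutter showed that their Inquisitive Reinforcement Learner (Inq) has this property in every computable stochastic environment when its horizon is bounded. We give a simpler proof, for the same agent under the same hypotheses. Call a timestep an opportunity if Inq then sees an appreciable amount to be learned. The expected number of opportunities is finite, and Inq is nearly optimal unless an opportunity is likely to be close by. These two facts replace the five lemmas of the original proof. The argument uses no martingale convergence theorem, and it never has to show that predictions or exploration probabilities converge. It also gives an explicit bound on the number of timesteps at which Inq is far from optimal.
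\end{abstract}

\section{Introduction}

\begin{quote}
\textit{``[I]t is an error to believe that rigor in the proof is the enemy of simplicity.''} --David Hilbert \cite{hilbert}
\end{quote}

An agent that knows only that its environment is computable can never afford to stop exploring, since the environment may begin to behave differently at any time. Yet exploration costs reward. Strong asymptotic optimality asks the agent to meet both demands: with probability 1, its expected future reward must approach that of an agent who knows the environment.

Lattimore and Hutter \cite{lh11} proved that this is out of reach for deterministic policies. Weaker, averaged guarantees are known for BayesExp \cite{lh14,leike} and for Thompson sampling \cite{thompson}. Cohen, Catt, and Hutter \cite{inq} obtained the strong guarantee with Inq. This agent imitates the knowledge-seeking agent of Orseau et al.\ \cite{ksa}, with a probability that grows with the information it expects to gain.

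Their proof is a sequence of limit theorems. The posterior weight of the truth stays away from 0, each exploration probability vanishes, their sum vanishes, and predictions converge. Later work adapts this analysis to agents with mentors \cite{bomai,cat}, but we know of no simpler proof for Inq. Kim and Lee \cite{aiqi} recently used merging of opinions to analyze a different agent, which explores at a constant rate and is asymptotically $\varepsilon$-optimal.

We replace the limit theorems with a count. We fix one threshold and count the timesteps at which Inq's inclination to begin exploring reaches it. The expected count is finite. A single inequality then bounds Inq's suboptimality by small terms plus the probability that a counted timestep is nearby, and these probabilities are summable.

The plan is modeled on the ``explore or exploit'' argument of Kearns and Singh \cite{e3} for finite Markov decision processes. Lattimore and Hutter \cite{lh14} count the suboptimal timesteps of BayesExp in general environments. The key to our count is due to Cohen et al.\ \cite{inq}: Inq completes an $m$-step exploration with probability at least $\rho^m$, where $\rho$ is its probability of starting it, and the prior's entropy limits what can be learned. We rederive their estimate from Lindley's identity between expected information gain and expected loss of entropy \cite{lindley}, by a telescoping argument familiar in sequential design \cite{kujala,bect}. Bounding differences of value by information gain through Pinsker's inequality is an idea used by Russo and Van Roy \cite{russo}. Our contribution is to show that these elementary tools suffice for Inq.

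Section 2 fixes notation and Section 3 recalls the agent. Section 4 proves the theorem from two lemmas, and Section 5 compares the proof with the original. Appendix \ref{app:notation} lists the symbols, and Appendix \ref{app:proofs} proves the lemmas.

\section{Notation}

The setting is that of \cite{inq}. The action set $\mathcal{A}$ and observation set $\mathcal{O}$ are finite, rewards lie in $\mathcal{R} = [0,1] \cap \mathbb{Q}$, and $\mathcal{H} := \mathcal{A} \times \mathcal{O} \times \mathcal{R}$. Timestep $t \geq 1$ produces $h_t = a_t o_t r_t \in \mathcal{H}$. We write $h_{t:k} := h_t \cdots h_k$ and $h_{<t} := h_{1:t-1}$. A policy gives probabilities $\pi(a|h)$ and an environment gives probabilities $\nu(or|ha)$. When the two are run from a history $h$, the continuation $h'$ has probability $\p^\pi_\nu(h'|h)$, whether or not $\pi$ would have produced $h$. Expectations are written $\E^\pi_\nu[\,\cdot\,|h]$, and $h$ is omitted when empty.

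Let $\mathcal{M}$ be a countable class of environments containing the true one, $\mu$. Let $w$ be a strictly positive prior on $\mathcal{M}$ whose entropy $\Ent(w) := \sum_\nu w(\nu) \log (1/w(\nu))$ is finite. Logarithms are natural. Cohen et al.\ take the computable environments with $w(\nu) \propto 2^{-(1+c)K(\nu)}$, where $K$ is Kolmogorov complexity and $c>0$. That prior has finite entropy, since at most $2^k$ environments have complexity $k$ and $\sum_k k 2^{-ck} < \infty$.

The posterior is $w(\nu|h_{<t}) \propto w(\nu) \prod_{k<t} \nu(o_k r_k | h_{<k} a_k)$, and the mixture environment is $\xi(or|ha) := \sum_\nu w(\nu|h)\nu(or|ha)$. Histories that are impossible in every $\nu \in \mathcal{M}$ are left out of all sums. For any policy $\pi$, Bayes' rule reads
\begin{equation}\label{eq:bayes}
w(\nu|h) \p^\pi_\nu(h'|h) = w(\nu|hh') \p^\pi_\xi(h'|h).
\end{equation}

The discounts $\gamma_t \geq 0$ have tails $\Gamma_t := \sum_{k \geq t} \gamma_k \in (0,\infty)$. The horizon is \emph{bounded} if for every $\varepsilon>0$ there is an $n \geq 1$ with $\Gamma_{t+n}/\Gamma_t \leq \varepsilon$ for all $t$. Values lie in $[0,1]$ and are given by
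\[
V^\pi_\nu(h_{<t}) := \frac{1}{\Gamma_t} \E^\pi_\nu \Big[ \sum_{k \geq t} \gamma_k r_k \Bigm| h_{<t} \Big],
\qquad
V^*_\nu(h_{<t}) := \sup_\pi V^\pi_\nu(h_{<t}).
\]

We quote two standard results. The first is already needed to define Inq: every environment $\nu$, including $\xi$, has a deterministic policy $\pi^*_\nu$ that attains $V^*_\nu$ after every history \cite{discount}. The second is Pinsker's inequality \cite{cover}: for distributions $P, Q$ on a countable set and any subset $A$, we have $|P(A)-Q(A)| \leq \sqrt{\KL(P\|Q)/2}$.

\section{Inquisitive Reinforcement Learner}

All definitions in this section come from \cite{inq}. The information gained from a continuation $h'$ of $h$ is the KL-divergence between the new and old posteriors:
\[
\IG(h'|h) := \sum_{\nu \in \mathcal{M}} w(\nu|hh') \log \frac{w(\nu|hh')}{w(\nu|h)} \;\geq\; 0.
\]
Here and below, terms with zero weight count as 0. An \emph{$m$-step expedition} is a map $\alpha: \bigcup_{i<m} \mathcal{H}^i \to \mathcal{A}$, that is, a deterministic plan for the next $m$ timesteps.

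\begin{definition}
For $m \geq 1$ and a history $h$, let
\[
G_m(h) := \max_\alpha \sum_{h' \in \mathcal{H}^m} \p^\alpha_\xi(h'|h) \IG(h'|h),
\qquad
\rho_m(h) := \min \Big\{ \frac{1}{m^2(m+1)},\ \eta\, G_m(h) \Big\},
\]
where $\alpha$ ranges over $m$-step expeditions and $\eta>0$ is a constant. Fix any maximizer $\alpha_m(h)$.\footnote{One exists by backward induction, since $\mathcal{A}$ is finite. In the notation of \cite{inq}, $\alpha^{\IG}_{m,k}(h_{<t}) = \alpha_m(h_{<t-k})$ and $\rho(h_{<t},m,k) = \rho_m(h_{<t-k})$. Changing the base of the logarithm only rescales $\eta$.}
\end{definition}

\begin{definition}[Inq's policy $\pi^\dagger$]
At time $t$, for each $m \geq 1$ and $0 \leq k < \min\{m,t\}$, with probability $\rho_m(h_{<t-k})$ Inq takes the action that the expedition $\alpha_m(h_{<t-k})$ prescribes after $h_{t-k:t-1}$. With the remaining probability it takes the action of $\pi^*_\xi$.
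\end{definition}

This is a valid policy because the total exploration probability satisfies
\[
\beta(h_{<t}) := \sum_{m \geq 1} \ \sum_{0 \leq k < \min\{m,t\}} \rho_m(h_{<t-k}) \;\leq\; \sum_{m \geq 1} \frac{1}{m(m+1)} = 1.
\]

\section{Strong Asymptotic Optimality}

From now on, $\p$ and $\E$ without indices refer to $\p^{\pi^\dagger}_\mu$, the law of Inq's interaction with the true environment.

\begin{theorem}[Strong Asymptotic Optimality \cite{inq}]\label{thm:sao}
If the horizon is bounded, then for every $\mu \in \mathcal{M}$,
\[
\Delta_t := V^*_\mu(h_{<t}) - V^{\pi^\dagger}_\mu(h_{<t}) \to 0 \quad \text{with $\p$-probability 1.}
\]
\end{theorem}

Inq can lose value by exploiting mistaken beliefs or by exploring. In either case some expedition looks informative at a nearby time, so we charge both losses to the same event.

\begin{definition}
Fix an integer $L \geq 2$. Time $t$ is an \emph{opportunity} if $\rho_m(h_{<t}) \geq L^{-3}$ for some $m<L$. Let $N$ be the total number of opportunities. Let $B_t$ be the event that some time $s$ with $|s-t|<L$ is an opportunity, and put $p_t := \p(B_t \mid h_{<t})$.
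\end{definition}

Each opportunity uses up a fixed amount of the posterior's entropy in expectation, so opportunities are few.

\begin{lemma}\label{lem:count}
$\E N \leq \eta L^{3L+2} \Ent(w)/w(\mu) < \infty$.
\end{lemma}

Away from opportunities, Inq seldom explores. It also judges policies well: if $\mu$ and $\xi$ disagreed about a policy's return, then observing that return would move the posterior weight of $\mu$, and the policy would be an informative expedition.

\begin{lemma}\label{lem:gap}
If $1 \leq n<L$ and $\Gamma_{t+n}/\Gamma_t \leq \varepsilon$, then after every $h_{<t}$ of positive probability,
\[
\Delta_t \;\leq\; 2\varepsilon + \frac{\sqrt{2/(\eta L^3)}}{w(\mu|h_{<t})} + \frac{2n}{L} + p_t .
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:proofs}.

\begin{proof}[Proof of Theorem \ref{thm:sao}]
Let $\varepsilon, \delta \in (0,1)$. We first bound the denominator in Lemma \ref{lem:gap} by Ville's argument \cite{ville}. Consider the histories $h$ at which $w(\mu|h)$ falls below $\delta w(\mu)$ for the first time. By \eqref{eq:bayes}, each has $\p(h) \leq \delta \p^{\pi^\dagger}_\xi(h)$. None is a prefix of another, so their total $\p$-probability is at most $\delta$.

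Choose $n$ with $\Gamma_{t+n}/\Gamma_t \leq \varepsilon$ for all $t$, and then $L>n$ so large that
\begin{equation}\label{eq:L}
\frac{\sqrt{2/(\eta L^3)}}{\delta w(\mu)} + \frac{2n}{L} \leq \varepsilon.
\end{equation}
By Lemma \ref{lem:gap}, with probability at least $1-\delta$,
\begin{equation}\label{eq:all}
\Delta_t \leq 3\varepsilon + p_t \quad \text{for all } t.
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
\E \sum_t p_t = \sum_t \p(B_t) \overset{(a)}{\leq} 2L \E N \overset{(b)}{<} \infty.
\end{equation}
Step $(a)$ holds because one opportunity triggers fewer than $2L$ of the events $B_t$, and $(b)$ is Lemma \ref{lem:count}. Thus $p_t \to 0$ with probability 1, and \eqref{eq:all} gives $\p(\limsup_t \Delta_t > 3\varepsilon) \leq \delta$. Since $\delta$ and $\varepsilon$ are arbitrary and $\Delta_t \geq 0$, the theorem follows.
\end{proof}

The same proof says how often Inq can be far from optimal.

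\begin{corollary}\label{cor:pac}
With $n$ and $L$ chosen as in \eqref{eq:L}, with probability at least $1-2\delta$,
\[
\#\{t : \Delta_t > 4\varepsilon\} \;\leq\; \frac{2\eta L^{3L+3} \Ent(w)}{\varepsilon\, \delta\, w(\mu)}.
\]
\end{corollary}

\begin{proof}
When \eqref{eq:all} holds, the left side is at most $\sum_t p_t/\varepsilon$. Apply Markov's inequality to this sum, using \eqref{eq:sum} and Lemma \ref{lem:count}.
\end{proof}

An aside in Section 2 of \cite{inq} allows any positive prior. It must be read together with the finite-entropy condition, which the original proof also uses and which cannot simply be dropped. To see this, take $\mathcal{A} = \{0,1\}$ and a single observation, and let $\mu$ pay $r_t = a_t$. For $t \geq 1$ and $i \geq 2$, let $\nu_{t,i}$ agree with $\mu$ except that action 0 at time $t$ pays $1/i$. Put $w(\mu) = 1/2$ and $w(\nu_{t,i}) \propto 2^{-t}/(i \log^2 i)$. After any $h_{<t}$ generated by $\mu$, the weights $q_i := w(\nu_{t,i}|h_{<t})$ are positive and proportional to $1/(i \log^2 i)$. Action 0 therefore has expected information gain at least $\sum_i q_i \log(1/q_i) = \infty$, while action 1 has none. So Inq always plays 0 with probability at least $1/2$, and $\Delta_t \geq 1/2$ for all $t$.

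\section{Comparison with the Original Proof}

Both proofs spend a finite entropy budget, and both compare truncated values in $\mu$ and $\xi$. The five lemmas of \cite{inq} are replaced as follows.

Two of them concern prediction. One is an identity imported from \cite{ksa}, which writes information gain as an average divergence between predictive distributions. The other deduces that predictions converge. We need neither, because Bayes' rule expresses an error in value directly as a movement of the posterior, in display \eqref{eq:value}. A third lemma bounds the posterior weight of $\mu$ by martingale convergence, where we sum over a prefix-free set. A fourth shows that each exploration probability vanishes, through a 21-step calculation along residue classes of time. The estimate behind it becomes the telescoping sum \eqref{eq:tele}. The fifth, that $\beta(h_{<t}) \to 0$, is not used.

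Counting also avoids two places where the limit statements need further argument. Steps $(f)$ and $(g)$ of the main proof in \cite{inq} bound $\beta$ on all hypothetical continuations of the history, although its convergence was proved only along the realized history. Steps $(a)$ and $(e)$ pass from convergence for a fixed expedition and continuation to an infinite sum under an expedition that varies with $t$. Neither issue arises here: $p_t$ already averages over continuations, and \eqref{eq:value} is uniform over deterministic policies.

\section{Conclusion}

Inq is strongly asymptotically optimal because it expects finitely many opportunities and performs well away from them. Two questions remain open here. The bound in Corollary \ref{cor:pac} is very large, mainly because Inq must choose an expedition afresh at each of its steps, and we do not know how far it can be improved. Also, $L$ is chosen once for all times, so the proof does not address the question, raised in \cite{inq}, of unbounded horizons.

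\appendix

\section{Definitions and Notation -- Quick Reference}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
$\mu$, $\xi$ & true environment, mixture environment \\
$\pi^\dagger$, $\pi^*_\nu$ & Inq's policy, a deterministic optimal policy for $\nu$ \\
$\p$, $\E$ & probability and expectation under $\pi^\dagger$ and $\mu$ \\
$\alpha_m(h)$, $G_m(h)$ & most informative $m$-step expedition from $h$, its expected gain \\
$\rho_m(h)$ & $\min\{1/(m^2(m+1)),\ \eta G_m(h)\}$ \\
$\beta(h)$ & total exploration probability after $h$ \\
$\Delta_t$ & $V^*_\mu(h_{<t}) - V^{\pi^\dagger}_\mu(h_{<t})$ \\
opportunity & a time $t$ with $\rho_m(h_{<t}) \geq L^{-3}$ for some $m<L$ \\
$N$ & number of opportunities \\
$B_t$, $p_t$ & event of an opportunity in $(t-L,t+L)$, its probability given $h_{<t}$
\end{tabular}
\end{center}

\section{Proofs of Lemmas}\label{app:proofs}

We first count the opportunities.

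\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $S(h)$ be the entropy of $w(\cdot|h)$, and let $\bar S_t := \E^{\pi^\dagger}_\xi S(h_{<t})$. Fix $m$, and write $h = h_{<t}$ and $h' = h_{t:t+m-1}$. By definition,
\[
\IG(h'|h) + S(hh') = \sum_\nu w(\nu|hh') \log \frac{1}{w(\nu|h)}.
\]
Summing \eqref{eq:bayes} over $h'$ gives $\E^{\pi^\dagger}_\xi[w(\nu|hh') \mid h] = w(\nu|h)$, so the right side has conditional mean $S(h)$. Hence $\E^{\pi^\dagger}_\xi \IG(h'|h) + \bar S_{t+m} = \bar S_t$ for all $t$ and $m$. All terms are nonnegative and $\bar S_1 = \Ent(w)$, so every $\bar S_t$ lies in $[0,\Ent(w)]$. Next,
\[
\rho_m(h)^{m+1}
\overset{(a)}{\leq} \eta\, \rho_m(h)^m \E^{\alpha_m(h)}_\xi[\IG(h'|h) \mid h]
\overset{(b)}{\leq} \eta \E^{\pi^\dagger}_\xi[\IG(h'|h) \mid h].
\]
Step $(a)$ is $\rho_m \leq \eta G_m$. For $(b)$, Inq follows $\alpha_m(h)$ with probability at least $\rho_m(h)$ at each of the $m$ steps. Thus $\p^{\pi^\dagger}_\xi(h'|h) \geq \rho_m(h)^m \p^{\alpha_m(h)}_\xi(h'|h)$ for every $h'$, and $\IG \geq 0$. Taking expectations and telescoping,
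\begin{equation}\label{eq:tele}
\E^{\pi^\dagger}_\xi \sum_t \rho_m(h_{<t})^{m+1} \leq \eta \sum_t (\bar S_t - \bar S_{t+m}) \leq \eta\, m \Ent(w).
\end{equation}
Each opportunity contributes at least $L^{-3L}$ to $\sum_{m<L} \sum_t \rho_m(h_{<t})^{m+1}$, so $\E^{\pi^\dagger}_\xi N \leq \eta L^{3L+2} \Ent(w)$. Finally, \eqref{eq:bayes} gives $w(\mu) \p(h) \leq \p^{\pi^\dagger}_\xi(h)$ for every history $h$, so $w(\mu) \E N \leq \E^{\pi^\dagger}_\xi N$.
\end{proof}

We now bound the loss from exploiting, and then the loss from exploring.

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Write $h = h_{<t}$ and $h' = h_{t:t+n-1}$. If $t$ is an opportunity, then $p_t = 1$ and the claim is trivial. Otherwise $\rho_n(h) < L^{-3} < 1/(n^2(n+1))$, which forces $G_n(h) < 1/(\eta L^3)$. Let
\[
Z := \frac{1}{\Gamma_t} \sum_{k=t}^{t+n-1} \gamma_k r_k \in [0,1],
\qquad
U^\pi_\nu := \E^\pi_\nu[Z \mid h],
\]
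so that $U^\pi_\nu \leq V^\pi_\nu(h) \leq U^\pi_\nu + \varepsilon$ for all $\pi$ and $\nu$.

\emph{Exploiting.} For every deterministic policy $\pi$,
\begin{equation}\label{eq:value}
\begin{split}
w(\mu|h)\, |U^\pi_\mu - U^\pi_\xi|
&\overset{(a)}{=} \big| \E^\pi_\xi \big[ (w(\mu|hh') - w(\mu|h))\, Z \bigm| h \big] \big| \\
&\overset{(b)}{\leq} \E^\pi_\xi \big[ \sqrt{\IG(h'|h)/2} \bigm| h \big]
\overset{(c)}{\leq} \sqrt{G_n(h)/2}.
\end{split}
\end{equation}
Step $(a)$ is \eqref{eq:bayes}, and $(b)$ is Pinsker's inequality for the two posteriors. Step $(c)$ uses Jensen's inequality and the fact that the next $n$ steps of $\pi$ form an expedition. Put $d := \sqrt{1/(2\eta L^3)}\,/\,w(\mu|h)$. Applying \eqref{eq:value} first to $\pi^*_\mu$ and then to $\pi^*_\xi$ gives
\begin{equation}\label{eq:exploit}
V^*_\mu(h) \;\leq\; U^{\pi^*_\mu}_\xi + d + \varepsilon \;\leq\; V^*_\xi(h) + d + \varepsilon \;\leq\; U^{\pi^*_\xi}_\mu + 2d + 2\varepsilon.
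\end{equation}

\emph{Exploring.} If there is no opportunity in $(s-L,s]$, then
\[
\beta(h_{<s}) \leq \sum_{m<L} \frac{m}{L^3} + \sum_{m \geq L} \frac{1}{m(m+1)} \leq \frac{2}{L}.
\]
This condition is determined by $h_{<s}$, and outside $B_t$ it holds for each $s = t, \dots, t+n-1$. Let $D$ be the event that Inq's action differs from that of $\pi^*_\xi$ at one of these $n$ times. A union bound gives $\p(D \mid h) \leq p_t + 2n/L$. The continuations outside $D$ have total probability 1 under $\pi^*_\xi$, and each is at least as probable under $\pi^*_\xi$ as under $\pi^\dagger$. Since $0 \leq Z \leq 1$,
\[
U^{\pi^*_\xi}_\mu - U^{\pi^\dagger}_\mu
\leq \sum_{h' \notin D} \big( \p^{\pi^*_\xi}_\mu(h'|h) - \p^{\pi^\dagger}_\mu(h'|h) \big)
= \p(D \mid h) \leq p_t + \frac{2n}{L}.
\]
Combining this with \eqref{eq:exploit} and $U^{\pi^\dagger}_\mu \leq V^{\pi^\dagger}_\mu(h)$ proves the lemma.
\end{proof}

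\end{document}
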